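\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\mD}{\mathcal D}
\newcommand{\mM}{\mathcal M}
\newcommand{\mR}{\mathcal R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\midp}{mid}

\title{A Sharp Threshold for Anti Mode-Collapse in Mean-Field Transformers via Positional Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study whether a positive positional factor in the attention weights can prevent mode collapse in a mean-field transformer. The query, key and value matrices are the identity, and every position starts from the same token law. For unnormalized self-attention on $\Sph$, $d\ge3$, the answer changes exactly at the inverse temperature $\beta_c=\frac12\log d$. Below $\beta_c$, a nonempty open set of positive input densities collapses under every positional kernel, even one that varies from layer to layer. At and above $\beta_c$, the inputs with this property are nowhere dense, and positional kernels alone are universal: one sequence of kernels sends any generic finite family of inputs arbitrarily close to any prescribed outputs. For a generic input, a final looped block holds the chosen output stably at infinite depth, up to a rotation. We also show that the open set of collapsing inputs persists at every temperature if the kernel is shared by all layers, or if attention is normalized by softmax.
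\end{abstract}

\maketitle

\section{Introduction}

In the continuous-depth description of a transformer, tokens are particles on a sphere that attract one another through self-attention \cite{GLPR}. The basic prediction of this model is \emph{mode collapse}: for $d\ge3$, almost every finite configuration converges to a single point \cite{MTG,CRMB}. There are corresponding results in the mean-field limit at high temperature \cite{CLPR}.

Imaizumi, Koyama, Isobe and Hayashi \cite{IKIH} proposed that positions and other auxiliary variables counteract collapse. They introduced the mean-field model of unnormalized self-attention with auxiliary variables (USA-AV) and constructed kernels whose energy maximizers have prescribed content marginals. Their noncollapsed examples rotate the value vectors or change the sign of the interaction. For a positive symmetric factor $b(s,t)$, which corresponds to an additive bias on the attention logits, they found that the maximizers are Dirac masses. They left the connection with the inference dynamics open.

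Maximizers do not decide that question, since a bias may be asymmetric and may differ between layers. We therefore ask: \textit{Can positional information prevent mode collapse when all it does is reweight attractive interactions? If so, which outputs can it produce?}

\subsection{Contributions}

We answer both questions for inputs whose law does not depend on position. Put $\beta_c=\frac12\log d$.
\begin{itemize}
\item \textbf{Collapse that no kernel can prevent.} If $\beta<\beta_c$, an open set of full-support inputs collapses under every layer-dependent kernel. With softmax normalization this holds for every $\beta$ (Theorem~\ref{thm:confine}). It also holds for every $\beta$ if all layers share one kernel (Theorem~\ref{thm:tied}).
\item \textbf{Universality from positions alone.} If $\beta\ge\beta_c$, layer-dependent kernels map any generic finite family of inputs simultaneously to approximations of arbitrary targets (Theorem~\ref{thm:univ}). No weight matrix, feed-forward layer or prompt is used.
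\item \textbf{A sharp transition at infinite depth.} If $\beta\ge\beta_c$, finitely many blocks followed by one looped block take a generic input to a stable, noncollapsed limit of our choice (Theorem~\ref{thm:loop}). Unavoidable collapse is thus an open phenomenon precisely when $\beta<\beta_c$ (Corollary~\ref{cor:sharp}).
\end{itemize}
In particular, the unnormalized and softmax models behave differently once positions are present, although their finite-particle versions have the same equilibria with the same stability.

\subsection{Notation}

Throughout, $d\ge3$, $\beta\ge0$ and $I=(0,1]$. We write $\sigma$ for the uniform law on $\Sph$, $B(u,r)$ for a closed geodesic cap, $P_x^\perp$ for the tangent projection, and $W_1$ for the $1$-Wasserstein distance. The time-$t$ flow of a vector field $V$ is $e^{tV}$. For $x\ne-y$, let $\midp(x,y)=(x+y)/\|x+y\|$. The space $\mD$ consists of the probability measures with a smooth positive density, with the $C^\infty$ topology. Constants $c,C>0$ may change from line to line.

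\section{Positional-Kernel Framework}\label{sec:model}

\subsection{Preparation: attention fields}

For $y\in\Sph$ and a finite signed measure $\pi$, define
\[
X_y(x)=e^{\beta(\ip xy-1)}P_x^\perp y,\qquad X_\pi=\int X_y\dd\pi(y),\qquad Z_\pi(x)=\int e^{\beta(\ip xy-1)}\dd\pi(y).
\]
Thus $\nabla Z_\pi=\beta X_\pi$. The factor $e^{-\beta}$ only fixes the unit of time. The field $X_u$ has a sink at $u$ with rate $1$ and a source at $-u$ with rate $\kappa=e^{-2\beta}$.

\subsection{The model and its dynamics}

\begin{definition}[Schedule]
A \emph{schedule} is a measurable function $b_\tau(s,t)$ of the depth $\tau\ge0$ and the positions $s,t\in I$, bounded above and bounded away from zero. It is \emph{tied} if it does not depend on $\tau$. It is \emph{eventually tied} if it is piecewise constant in $\tau$ with finitely many pieces.
\end{definition}

Let $\mu_\tau^s$ be the token law at position $s$. Set
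\[
\lambda_\tau(s)=\int_Ib_\tau(s,t)\dd t,\qquad \pi_\tau^s=\frac1{\lambda_\tau(s)}\int_Ib_\tau(s,t)\,\mu_\tau^t\dd t.
\]
The mean-field equation with input $\nu$ is
\begin{equation}\label{eq:mf}
\partial_\tau\mu_\tau^s+\diver\bigl(\mu_\tau^s\,\lambda_\tau(s)X_{\pi_\tau^s}\bigr)=0,\qquad \mu_0^s=\nu\quad(s\in I).
\end{equation}
This is the distance-bias USA-AV equation of \cite{IKIH}, except that $b$ need not be symmetric, continuous or tied. The initial condition describes a long sequence of independent tokens with law $\nu$. The \emph{softmax model} has the velocity $X_{\pi_\tau^s}/Z_{\pi_\tau^s}$ instead. Statements refer to \eqref{eq:mf} unless softmax is mentioned.

The map $\pi\mapsto(X_\pi,Z_\pi)$ is Lipschitz from $W_1$ to every $C^j$. Dobrushin's argument \cite{Dob} therefore applies in the metric $\sup_sW_1$, to both models and, for \eqref{eq:mf}, to any bounded $b\ge0$. The solution is the limit of the Picard iterates, in which $\nu$ is transported by the velocity of the preceding iterate. At finite depth it depends continuously on $\nu$, and on $b$ in the supremum norm.

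We say that the solution \emph{collapses} if $\sup_sW_1(\mu_\tau^s,\delta_x)\to0$ for some $x\in\Sph$.

\section{Collapse under Every Positional Kernel}\label{sec:collapse}

Tokens in an open hemisphere are known to collapse \cite{GLPR}. The following inputs may have full support, so that obstruction does not apply to them.

\begin{definition}[Concentrated input]
A law $\nu$ is \emph{$r$-concentrated at $u_0$} if $\nu=\nu^{\rm b}+\rho\sigma$, where the \emph{bulk} $\nu^{\rm b}\ge0$ is supported in $B(u_0,r/2)$ and the \emph{tail} $\rho\ge0$ satisfies $\|\rho\|_{C^2}\le r^2$.
\end{definition}

Splitting densities with a fixed cutoff shows that these laws contain a nonempty open subset of $\mD$.

\begin{theorem}[Confinement]\label{thm:confine}
Consider \eqref{eq:mf} with $\beta<\frac12\log d$, or the softmax model with any $\beta$. There is $r_0=r_0(d,\beta)>0$ with the following property. If $r\le r_0$ and $\nu$ is $r$-concentrated at $u_0$, then under every schedule
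\[
\mu_\tau^s\bigl(B(u_0,r)\bigr)\ge1-r^2\qquad\text{for all }s\in I,\ \tau\ge0,
\]
and the solution collapses.
\end{theorem}

\begin{theorem}[Tied kernels]\label{thm:tied}
For every $\beta$ there is $r_0=r_0(d,\beta)>0$ such that every $r$-concentrated input with $r\le r_0$ collapses under every tied schedule.
\end{theorem}

In both theorems, $r_0$ is independent of the kernel. This is the main difficulty. A kernel can contain arbitrarily many time scales, and each of them can use a fresh copy of the tail to displace the bulk a little further.

\section{Anti-Collapse at and above the Threshold}\label{sec:anti}

\subsection{Main realization theorems}

\begin{theorem}[Universality]\label{thm:univ}
Let $\beta\ge\frac12\log d$ and $m\ge1$. There is an open dense set $\mathcal G_m\subset\mD^m$ with the following property. For every $(\nu^1,\dots,\nu^m)\in\mathcal G_m$, all measurable $G^1,\dots,G^m:I\to\Sph$ and every $\varepsilon>0$, there are one eventually tied schedule and a depth $T$ such that the solutions $\mu^{a,s}_\tau$ with inputs $\nu^a$ satisfy
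\[
\int_IW_1\bigl(\mu_T^{a,s},\delta_{G^a(s)}\bigr)\dd s<\varepsilon\qquad(a=1,\dots,m).
\]
In particular, the $m$ content marginals can approximate any $m$ prescribed laws on $\Sph$.
\end{theorem}

\begin{theorem}[Stable limits]\label{thm:loop}
Let $\beta\ge\frac12\log d$ and $\nu\in\mathcal G_1$. For every measurable $G:I\to\Sph$ and $\varepsilon>0$ there are an eventually tied schedule, a neighborhood of $\nu$ in $\mD$, and $G':I\to\Sph$ with $\|G'-G\|_{L^1}<\varepsilon$, with the following property. For each input in the neighborhood there is $O\in O(d)$ such that
\[
\sup_sW_1\bigl(\mu_\tau^s,\delta_{OG'(s)}\bigr)\to0
\]
exponentially fast as $\tau\to\infty$.
\end{theorem}

Taking $G$ nonconstant and $\varepsilon$ small, and comparing with Theorem~\ref{thm:confine}, we obtain the transition.

\begin{corollary}[Sharp threshold]\label{cor:sharp}
The set of inputs in $\mD$ that collapse under every schedule has nonempty interior if $\beta<\frac12\log d$, and is nowhere dense if $\beta\ge\frac12\log d$.
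\end{corollary}

\subsection{The origin of the threshold}

Let a population with density $\rho$ attend to a point $u$ for a time $t$. Its bulk then lags behind $u$ by about $e^{-t}$. The mass still in transit started within distance about $e^{-\kappa t}$ of $-u$. It has size $e^{-(d-1)\kappa t}$ and relative asymmetry $e^{-\kappa t}$. It therefore pulls a token at $u$ with a force of order $e^{-d\kappa t}$, in the direction $\nabla\rho(-u)$.

If $d\kappa>1$, the lag dominates, and the population cannot attract anything beyond the point that it follows. If $d\kappa<1$, the tail dominates, and if $d\kappa=1$ it dominates by a factor $t$. A preliminary flow can turn $\nabla\rho(-u)$ outward, so the set of reachable points then has no boundary. The condition $d\kappa\le1$ is $\beta\ge\frac12\log d$. Appendices~\ref{app:collapse} and~\ref{app:univ} turn this outline into proofs.

\section{Examples}

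\begin{example}[Von Mises--Fisher inputs]
For large $L$, the density proportional to $e^{L\ip x{u_0}}$ and all its small $C^2$ perturbations are $r$-concentrated. Below $\beta_c$ they all collapse under every schedule. At and above $\beta_c$, a generic perturbation can be sent close to any law. The unperturbed input remains axially symmetric under every schedule, so Theorem~\ref{thm:univ} needs an exceptional set.
\end{example}

\begin{example}[Size of the threshold]
We have $\beta_c\approx0.55$ for $d=3$ and $\beta_c\approx4.16$ for $d=4096$. The parameters $d=3$, $\beta=1$ of the experiments in \cite{IKIH} lie above the threshold.
\end{example}

\section{Conclusion and Future Directions}

Positive positional kernels can prevent collapse for generic inputs of the unnormalized mean-field transformer exactly when $\beta\ge\frac12\log d$, and they are then universal. Tying all layers, or normalizing by softmax, restores an open set of inputs for which collapse is unavoidable.

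Our constructions use asymmetric kernels that depend on absolute position, and we do not bound their size or the required depth. We also do not classify the inputs that can avoid collapse below the threshold. Quantitative versions, and versions for kernels of the form $b_\tau(t-s)$, remain open.

\appendix

\section{Related Work}

\subsection{Clustering and synchronization}
We use the finite-particle synchronization theorem of \cite{MTG,CRMB}. The escape of mass from the antipodal region is a known tool for proving mean-field convergence \cite{MP,CLPR}. Here we compare the first angular moment of that mass with the lag of the bulk, uniformly over kernels. The reflections in that comparison are in the spirit of the moving-plane method \cite{GNN}.

\subsection{Positional encodings and directed weights}
The closest work is \cite{IKIH}. Its realization theorems concern energy maximizers and encode the target in a rotation of the values. Ye \cite{Ye} studies equilibria and consensus rates under rotary embeddings. Duerinckx, Geshkovski and Rossi \cite{DGR} derive a mean-field limit for causal attention with a distance bias. Sidorenko and Thunberg \cite{ST} show that positive directed weights can create attracting rigid rotations in a discrete-time consensus iteration with $d=3$. Our auxiliary Lemma~\ref{lem:frame} is a result of the same kind. It uses fast variables to prescribe slow dynamics, a classical device; see for example \cite{Vak}.

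\subsection{Controllability}
Geshkovski, Rigollet and Ruiz-Balet \cite{GRR} interpolate between finite families of measures using depth-dependent attention matrices and feed-forward layers. Finite-particle controllability is treated in \cite{AL,MB}. In Theorem~\ref{thm:univ} the only control is a positive scalar function of the positions, and every interaction is attractive.

\section{Technical Material for Section~\ref{sec:model}}

Write $U_u=X_u$ and $\kappa=e^{-2\beta}$ for \eqref{eq:mf}. For the softmax model write $U_u(x)=P_x^\perp u$ and $\kappa=1$. The \emph{field of} a law $\pi$ is $X_\pi$ or $X_\pi/Z_\pi$, respectively. The field of $\delta_u$ is $U_u$. The factor $\lambda_\tau(s)$ in \eqref{eq:mf} is a time change at each position.

\begin{lemma}[Fields near that of a Dirac mass]\label{lem:near}
For every sufficiently small $R>0$ there are $\delta,c,C>0$ such that the following holds. Let $\omega=\sup_\tau\|V_\tau-U_u\|_{C^3}\le\delta$, and let $\phi_\tau$ be the flow of $V_\tau$.
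\begin{enumerate}
\item[(a)] The caps $B(u,\varrho)$ with $C\omega\le\varrho\le R$ are forward invariant, and the flow contracts there at rate $1/2$. They include $B(u,R/2)$. The cap $B(-u,R)$ is backward invariant, and the backward flow contracts there at rate $\kappa/2$. A trajectory spends time at most $C$ outside $B(u,R/2)\cup B(-u,R)$.
\item[(b)] Outside $B(u,R/2)$, the density $\rho_\tau$ of $\phi_{\tau\#}(\rho\sigma)$ satisfies $|\rho_\tau|\le Ce^{-c\tau}\|\rho\|_\infty$ and has $C^2$ norm at most $C\|\rho\|_{C^2}$.
\item[(c)] If a law $\nu$ is the sum of $\rho\sigma\ge0$ and a nonnegative measure on $B(u,R)$, then $W_1(\phi_{\tau\#}\nu,\delta_{\phi_\tau u})\le C(1+\|\rho\|_\infty)e^{-c\tau}$.
\item[(d)] If $V$ is autonomous, it has a sink $v$ that attracts all points but one, and $v-u=V(u)+O(\omega\|V(u)\|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The field $U_u$ moves points along meridians from $-u$ to $u$, with $DU_u(u)=-\mathrm{Id}$ and $DU_u(-u)=\kappa\,\mathrm{Id}$. This gives (a). If $x_v$ is the trajectory that reaches $x$ at time $\tau$, then
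\begin{equation}\label{eq:density}
\rho_\tau(x)=\rho(x_0)\exp\Bigl(-\int_0^\tau\diver V_v(x_v)\dd v\Bigr).
\end{equation}
For $x\notin B(u,R/2)$ and $v\le\tau-C$, the point $x_v$ lies in $B(-u,R)$, where $\diver V_v\ge c$. By the variational equations, the first two derivatives of $x\mapsto x_v$ are $O(e^{-c(\tau-v)})$. This proves (b). For (c), apply (b) up to time $\tau/2$ and contraction afterwards. In (d), contraction gives one zero in each of the caps $B(\pm u,R)$, and Taylor expansion at $u$ gives the formula.
\end{proof}

\begin{lemma}[Confinement implies collapse]\label{lem:sync}
Suppose that $\nu$ is $r$-concentrated at $u_0$ with $r\le R$, and that the fields of all $\pi_\tau^s$ are within $\delta$ of $U_{u_0}$ in $C^3$. Then the solution collapses.
\end{lemma}

\begin{proof}
Constants here may depend on the schedule. Let $x_s(\tau)\in B(u_0,R)$ be the characteristic at position $s$ that starts from $u_0$. Lemma~\ref{lem:near}(c) gives $W_1(\mu_\tau^s,\delta_{x_s})\le Ce^{-c\tau}$. In the coordinates $p_s=x_s/\ip{x_s}{u_0}$ we therefore have
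\[
\dot p_s=\int_I\alpha_\tau(s,t)(p_t-p_s)\dd t+O(e^{-c\tau}),\qquad c\le\alpha\le C.
\]
The oscillation $\Delta$ over $s$ of each coordinate of $p_s$ satisfies $\dot\Delta\le-c\Delta+Ce^{-c\tau}$. So $\Delta$ and $\dot p_s$ decay exponentially, and all $p_s$ converge uniformly to one point.
\end{proof}

\section{Proofs for Section~\ref{sec:collapse}}\label{app:collapse}

\subsection{Proof of Theorem~\ref{thm:confine}}

In both cases $d\kappa>1$. Fix $\eta>0$ with $d(\kappa-\eta)>1+\eta$. We choose $R$ small in terms of $d,\beta,\eta$, and then $r$ small. Constants do not depend on $r$, the depth or the schedule.

\medskip\noindent\textbf{Step 1: A convex class of laws.}
The cap $B_r=B(u_0,r)$ is the intersection of the hemispheres $\{\ip\cdot e\ge0\}$ over all unit vectors $e$ with $\ip e{u_0}=\sin r$. For such an $e$, let $h=\ip\cdot e$, and let $u$ be the point where $\{h=0\}$ touches $B_r$. Let $\Sigma$ be the reflection in $e^\perp$. The words even and odd refer to $\Sigma$. Put $m(\pi)=\int h\dd\pi$.

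Let $\mM$ consist of the laws $\pi$ with $\pi(B_r)\ge1-r^2$ such that, for every such $e$ and every even $g\in C^1$,
\begin{equation}\label{eq:cone}
\Bigl|\int hg\dd\pi-g(u)m(\pi)\Bigr|\le\sqrt r\,\|g\|_{C^1}\,m(\pi).
\end{equation}
Taking $g=1$ shows that $m(\pi)\ge0$. The class $\mM$ is convex and weakly closed. We prove the following claim.
\begin{quote}
If $V_\tau$ is the field of some $\pi_\tau\in\mM$ for each $\tau$, and $\mu_\tau$ is obtained by transporting $\nu$ along $V_\tau$, then $\mu_T\in\mM$ for all $T\ge0$.
\end{quote}
The case $T=0$ says that $\nu\in\mM$. By induction all Picard iterates lie in $\mM$, and hence so does the solution. Lemma~\ref{lem:sync} then completes the proof.

\medskip\noindent\textbf{Step 2: The odd part of the field.}
Let $\pi\in\mM$ have field $V$, and let $m=m(\pi)$. Put $V^\pm=\frac12(V\pm\Sigma_*V)$, and split $X_\pi$ and $Z_\pi$ in the same way. Since $W_1(\pi,\delta_u)\le Cr$, both $V$ and $V^+$ are within $Cr$ of $U_u$ in $C^3$.

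We can write $\frac12(X_y-X_{\Sigma y})=h(y)Y_y$, where $Y_y(x)$ is smooth in $(x,y)$, even in $y$, and $Y_u(u)=e$. Applying \eqref{eq:cone} to the components of $Y$ and their $x$-derivatives gives $\|X_\pi^--mY_u\|_{C^2}\le C\sqrt r\,m$. Similarly, $\|Z_\pi^-\|_{C^2}\le Cm$. It follows that
\begin{equation}\label{eq:odd}
\|V^-\|_{C^2}\le Cm,\qquad \ip{V^-}e\ge m/2\quad\text{on }B_r.
\end{equation}
For softmax we have used
\[
V^-=\frac{X_\pi^-Z_\pi^+-X_\pi^+Z_\pi^-}{(Z_\pi^+)^2-(Z_\pi^-)^2},
\]
together with $X_\pi^+=O(r)$ and $Z_\pi^+=1+O(r)$ on $B_r$.

At $u$, the inward normal of $B_r$ is $e$, and $\ip{V^+(u)}e=0$. By \eqref{eq:odd}, applied to every $e$, the cap $B_r$ is forward invariant. Thus $\mu_\tau=\nu_\tau^{\rm b}+\rho_\tau\sigma$ with $\nu_\tau^{\rm b}$ supported in $B_r$. In particular, $\mu_\tau(B_r)\ge1-r^2$. It remains to prove \eqref{eq:cone} for $\mu_T$.

\medskip\noindent\textbf{Step 3: Transport by the even part.}
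Let $\psi_{\tau,T}$ be the flow of $V^+$ from time $\tau$ to time $T$. It commutes with $\Sigma$, so $F_\tau=(hg)\circ\psi_{\tau,T}$ is odd. Differentiating $\int F_\tau\dd\mu_\tau$ gives
\begin{equation}\label{eq:duhamel}
\int hg\dd\mu_T=\int F_0\dd\nu+\int_0^T\!\!\int\ip{\nabla F_\tau}{V_\tau^-}\dd\mu_\tau\dd\tau.
\end{equation}
Write $\ip{V_\tau^+}e=-a_\tau h$. The functions $a_\tau$ are bounded in $C^1$, with $a_\tau(u)=1+O(r)$ and $a_\tau(-u)=-\kappa+O(r)$. Then
\[
h\circ\psi_{\tau,T}=hJ_\tau,\qquad J_\tau(x)=\exp\Bigl(-\int_\tau^Ta_v(\psi_{\tau,v}x)\dd v\Bigr).
\]
Put $\Gamma_\tau=J_\tau(u)$. Contraction in $B(u,R)$ gives
\begin{equation}\label{eq:distortion}
\|\nabla\log J_\tau\|\le C,\qquad c\Gamma_\tau\le J_\tau\le C\Gamma_\tau,\qquad \|\nabla F_\tau\|\le C\Gamma_\tau\|g\|_{C^1}\quad\text{on }B(u,R).
\end{equation}
The threshold enters through the estimate
\begin{equation}\label{eq:key}
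\int|h|\,|F_\tau|\dd\sigma\le C\Gamma_\tau\|g\|_\infty.
\end{equation}
To prove it, note that for small $R$ and $r$ we have $a\le1+\eta$ on $B(u,R)$. On $B(-u,R)$ we have $-a\ge\kappa-\eta$ and $\diver V^+\ge(d-1)(\kappa-\eta)$. Let $\ell(x)$ be the length of the initial part of $[\tau,T]$ that the trajectory of $x$ spends in $B(-u,R)$. Heights and volumes are at most $1$, so
\[
|h(x)|\le e^{-(\kappa-\eta)\ell(x)},\qquad \sigma(\ell\ge j)\le e^{-(d-1)(\kappa-\eta)j}.
\]
Let $\tau'=\min(\tau+\ell(x)+C,T)$. Either $\tau'=T$, or the trajectories of $x$ and $u$ both lie in $B(u,R)$ at time $\tau'$. In both cases
\[
|h(\psi_{\tau,T}x)|\le J_{\tau'}(\psi_{\tau,\tau'}x)\le CJ_{\tau'}(\psi_{\tau,\tau'}u)\le C\Gamma_\tau e^{(1+\eta)\ell(x)}.
\]
The left side of \eqref{eq:key} is therefore at most $C\Gamma_\tau\|g\|_\infty\sum_{j\ge0}e^{(1+\eta-d(\kappa-\eta))j}$. The series converges, which proves \eqref{eq:key}.

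\medskip\noindent\textbf{Step 4: The tail.}
Normalize $\|g\|_{C^1}=1$ and put $m_\tau=m(\pi_\tau)$. The odd part of any $f\in C^1$ is bounded by $C\|f\|_{C^1}|h|$. Since $F_\tau$ is odd, \eqref{eq:key} gives
\[
\Bigl|\int F_\tau f\dd\sigma\Bigr|\le C\Gamma_\tau\|f\|_{C^1}.
\]
In particular, $|\int F_0\rho\dd\sigma|\le Cr^2\Gamma_0$.

Let $\chi$ be a smooth cutoff supported in $B(u,R)$ and equal to $1$ near $B(u,R/2)$. Then
\[
\int\ip{\nabla F_\tau}{V_\tau^-}\rho_\tau\dd\sigma=\int\chi\ip{\nabla F_\tau}{V_\tau^-}\rho_\tau\dd\sigma-\int F_\tau\diver\bigl((1-\chi)\rho_\tau V_\tau^-\bigr)\dd\sigma.
\]
Both terms are $O(r^2\Gamma_\tau m_\tau)$. For the first, use \eqref{eq:odd}, \eqref{eq:distortion} and $\int\rho_\tau\dd\sigma\le r^2$. In the second, the divergence has $C^1$ norm at most $Cr^2m_\tau$, by \eqref{eq:odd} and Lemma~\ref{lem:near}(b).

\medskip\noindent\textbf{Step 5: The bulk.}
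On $B_r$ we have $|h|\le2r$, and $g\circ\psi_{\tau,T}=g(u)+O(r)$ by Lemma~\ref{lem:near}(a). Since $F_\tau=hJ_\tau\cdot g\circ\psi_{\tau,T}$, we obtain on $B_r$
\[
F_0=(g(u)+O(r))hJ_0,\qquad \ip{\nabla F_\tau}{V_\tau^-}=g(u)J_\tau\ip{V_\tau^-}e+O(r\Gamma_\tau m_\tau).
\]
On the support of $\nu^{\rm b}$ we have $h\ge r/3$. By \eqref{eq:odd} and \eqref{eq:distortion},
\[
M:=\int hJ_0\dd\nu^{\rm b}+\int_0^T\!\!\int J_\tau\ip{V_\tau^-}e\dd\nu_\tau^{\rm b}\dd\tau\ \ge\ c\Bigl(r\Gamma_0+\int_0^T\Gamma_\tau m_\tau\dd\tau\Bigr).
\]
Substituting Steps 4 and 5 into \eqref{eq:duhamel} gives $\int hg\dd\mu_T=g(u)M+O(rM)$. The case $g=1$ gives $m(\mu_T)=(1+O(r))M$. So \eqref{eq:cone} holds for $\mu_T$ with $Cr$ in place of $\sqrt r$. For small $r$ this proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:tied}}

The following estimate is uniform over all time scales.

\begin{lemma}\label{lem:clock}
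Let $\xi_j$ be independent exponential variables with means $\ell_j$. Let $S_j=\xi_1+\dots+\xi_j$, $T>0$ and $z_j=(T-S_{j-1})/\ell_j$. Then $\mathbb E\,\#\{j:0<z_j\le n\}\le1+4n^2$ for every $n\ge1$.
\end{lemma}

\begin{proof}
Let $i$ be the first index counted, and condition on $i$ and $\xi_1,\dots,\xi_{i-1}$. Put $a=T-S_{i-1}\le n\ell_i$. The remaining gap $\gamma=a-\xi_i$ has density at most $n/a$ on $(0,a)$. It is independent of the sums $S_j'=S_j-S_i$ for $j\ge i$. The number of later indices counted is $N(\gamma)=\#\{j>i:0<\gamma-S'_{j-1}\le n\ell_j\}$, and
\[
\int_0^aN(\gamma)\dd\gamma\le n\sum_{j>i}\mathbf 1_{\{S'_{j-1}<a\}}\min(\ell_j,a).
\]
We have $\min(\ell_j,a)\le2\,\mathbb E\min(\xi_j,a)$ and $\sum_{j>i}\mathbf 1_{\{S'_{j-1}<a\}}\min(\xi_j,a)\le2a$. The integral thus has expectation at most $4na$. Hence $\mathbb EN(\gamma)\le4n^2$.
\end{proof}

Let $\Psi(x)=1-\ip x{u_0}$. With $q=1-\ip xy$, direct computation gives
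\[
\ip{\nabla\Psi(x)}{X_y(x)}=e^{-\beta q}\bigl(\Psi(y)-\Psi(x)-q\ip x{u_0}\bigr).
\]
If $\ip x{u_0}\ge0$, this is at most
\[
\Psi(y)-\Psi(x)+q\bigl(\beta\Psi(x)-e^{-2\beta}\ip x{u_0}\bigr).
\]
For small $R$ it is therefore at most $\Psi(y)-\Psi(x)$, for all $x\in B(u_0,R)$ and all $y\in\Sph$.

Put $\Psi_s(\tau)=\int\Psi\dd\mu_\tau^s$, so that $\Psi_s(0)\le3r^2$. There is $\delta_0=\delta_0(d,\beta)>0$ such that Lemma~\ref{lem:near} applies at every position as long as $\sup_s\Psi_s\le\delta_0$. Until this bound fails, the mass of $\mu_\tau^s$ outside $B(u_0,R)$ is at most $Cr^2e^{-c\lambda(s)\tau}$. We may assume $c\le1/2$. Hence
\[
\dot\Psi_s\le\int_Ib(s,t)(\Psi_t-\Psi_s)\dd t+Cr^2\lambda(s)e^{-c\lambda(s)\tau}.
\]
Let $(s_v)$ be the Markov process on $I$ that starts at $s$ and has jump kernel $b(\cdot,t)\dd t$. Its semigroup preserves positivity, so
\[
\Psi_s(T)\le3r^2+Cr^2\,\mathbb E\int_0^T\lambda(s_v)e^{-c\lambda(s_v)(T-v)}\dd v.
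\]
Condition on the sequence of states visited. Because $b$ is tied, the holding times are then independent exponential variables. In the notation of Lemma~\ref{lem:clock}, the conditional expected contribution of the $j$th visit, given the earlier holding times, is
\[
\mathbf 1_{\{z_j>0\}}\int_0^{z_j}e^{-w}e^{-c(z_j-w)}\dd w\le2\cdot\mathbf 1_{\{z_j>0\}}e^{-cz_j}.
\]
The expectation above is thus at most $2\sum_{n\ge1}(1+4n^2)e^{-c(n-1)}$. So $\sup_s\Psi_s\le Cr^2$, with $C$ independent of $b$ and $T$. For small $r$, the continuous function $\sup_s\Psi_s$ never reaches $\delta_0$. Lemma~\ref{lem:sync} gives collapse. \qed

\section{Proof of Theorem~\ref{thm:univ}}\label{app:univ}

In this appendix $t$ denotes a flow time, and operations on $m$-tuples act componentwise.

\subsection{Reachable laws}

Fix $\nu=(\nu^1,\dots,\nu^m)$. Let $\mR$ be the weak closure of the tuples obtained from $\nu$ by finitely many operations
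\begin{equation}\label{eq:op}
(\mu,\pi)\longmapsto(e^{tX_\pi})_\#\mu,\qquad t\ge0.
\end{equation}
By continuity, $\mR$ is closed under \eqref{eq:op}. Define the closed set
\[
D=\{x\in(\Sph)^m:(\delta_{x^1},\dots,\delta_{x^m})\in\mR\}.
\]

It suffices to prove $D=(\Sph)^m$ for an open dense set of tuples. To see this, write a finite sequence of operations as a tree, and give each leaf its own interval of positions. If intervals $J$ and $J'$ currently carry $\mu$ and $\pi$, then the kernel $|J'|^{-1}\mathbf 1_{J\times J'}$, used for time $t$, performs \eqref{eq:op} on $J$. It leaves all other positions fixed. The lengths of the intervals are arbitrary, and the schedule is the same for all $m$ inputs.

Now approximate $(G^1,\dots,G^m)$ in $L^1$ by a step function. On each step, run a tree that approximates the desired Dirac masses, and give almost all of that step to the interval carrying the result. Finally, add a small positive constant to the kernel.

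Euler approximation shows that $\mR$ is invariant under the position-free equation $\partial_t\mu+\diver(\mu X_\mu)=0$. It also shows that $D\times D$ is invariant under $\dot x=X_y(x)$, $\dot y=X_x(y)$. In each component where $x\ne-y$, both points converge to $\midp(x,y)$, and in the other components they do not move. So $D$ is closed under midpoints, with the convention $\midp(x,-x)=x$. We will use the elementary fact that a closed subset of $\Sph$ that is closed under midpoints generates a closed convex cone.

\subsection{The generic set}

Put $\nu_t=(e^{tX_\nu})_\#\nu\in\mR$. Define $\mathcal G_m\subset\mD^m$ by two conditions:
\begin{enumerate}
\item[(G1)] Each $Z_{\nu^a}$ is a Morse function. We denote its local maxima by $p_j^a$.
\item[(G2)] The vectors $F(t)=\bigl(X_{\nu_t^a}(p_j^a)\bigr)_{a,j}$, $t>0$, span $\prod_{a,j}T_{p_j^a}\Sph$.
\end{enumerate}

\begin{lemma}\label{lem:generic}
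For $\beta>0$, the set $\mathcal G_m$ is open and dense.
\end{lemma}

\begin{proof}
Both conditions are open, since finitely many times suffice in (G2). Adding $\ip v\cdot$ to a density adds a positive multiple of $\ip v\cdot$ to $Z$. By Sard's theorem, (G1) is dense.

Take a small open set on which (G1) holds, and choose $\nu$ in it so that the span in (G2) has maximal dimension $n$. Suppose that the span is not the whole space. Choose a basis $F(t_1),\dots,F(t_n)$ of it, and a tangent vector $\xi\ne0$ orthogonal to it. Write $F(t)=\sum_ic_i(t)F(t_i)$. The coefficients $c_i$ are bounded.

Fix $a$ with $\xi^a\ne0$. Perturb only $\nu^a$, in the direction of a smooth signed measure $\zeta$ of mass zero. Let $\Lambda_t(\zeta)$ be the derivative of $\ip{F(t)}\xi$, with $\xi$ held fixed in the ambient Euclidean space. The vectors $F(t_1),\dots,F(t_n),F(t)$ remain linearly dependent, by the maximality of $n$. Pair them with a fixed dual basis of the original span and with $\xi$. Differentiating the resulting vanishing determinant gives
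\[
\Lambda_t=\sum_ic_i(t)\Lambda_{t_i}.
\]

Let $\phi_t=e^{tX_{\nu^a}}$ and $f(y)=\sum_j\ip{X_y(p_j^a)}{\xi_j^a}$. The variations of $\phi_t$ and of the points $p_j^a$ are $O(e^{Ct}\|X_\zeta\|_\infty)$. Therefore $\Lambda_t(\zeta)=\int f\circ\phi_t\dd\zeta+O(e^{Ct}\|X_\zeta\|_\infty)$, and
\begin{equation}\label{eq:smooth}
\Bigl|\int f\circ\phi_t\dd\zeta\Bigr|\le Ce^{Ct}\Bigl(\|X_\zeta\|_\infty+\sum_i\Bigl|\int f\circ\phi_{t_i}\dd\zeta\Bigr|\Bigr)\qquad(t>0).
\end{equation}
By mollification, this holds for all signed measures of mass zero.

The function $f$ is not constant. Indeed, $\int f\dd\sigma=0$ because $X_\sigma=0$. The kernel $e^{\beta\ip xy}$ has a positive eigenvalue on every space of spherical harmonics. So every polynomial $Q$ equals $Z_{\zeta'}$ for some signed measure $\zeta'$. Then $\int f\dd\zeta'=\beta^{-1}\sum_j\ip{\nabla Q(p_j^a)}{\xi_j^a}$, which is nonzero for a suitable $Q$.

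Since $f$ is analytic, there are points $y_0,y_1$ arbitrarily close to a minimum of $Z_{\nu^a}$ with $f(y_0)\ne f(y_1)$. The points $x_0=\phi_{-t}y_0$ and $x_1=\phi_{-t}y_1$ are within $Ce^{-ct}$ of that minimum. In a chart, put $x_l=x_0+l(x_1-x_0)$. For each fixed $l$ this is defined when $t$ is large. Apply \eqref{eq:smooth} to the finite difference
\[
\zeta=\sum_{j=0}^M(-1)^j\binom Mj\delta_{x_{l+j}}.
\]
The bracket on the right of \eqref{eq:smooth} is $O(e^{-cMt})$. Fix $M$ with $cM>C$. Then every $M$th difference of the bounded sequence $l\mapsto f(\phi_tx_l)$ tends to zero as $t\to\infty$. A subsequential pointwise limit of these sequences is a bounded polynomial in $l\ge0$, and hence constant. But its first two terms are $f(y_0)\ne f(y_1)$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:interior}
If $\nu\in\mathcal G_m$, then $D$ has nonempty interior.
\end{lemma}

\begin{proof}
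By (G1), $\nu_t^a\to\sum_jw_j^a\delta_{p_j^a}$ with positive masses $w_j^a$. Choose times $t_i$ such that the vectors $F(t_i)$ form a basis. Transport the limit successively by the fields $X_{\nu_{t_i}}$, for small positive times. By the inverse function theorem, $\mR$ contains atomic tuples with these same masses whose locations fill a nonempty open set.

On such a measure the position-free equation is $\dot x_i=\sum_jw_jX_{x_j}(x_i)$. This is the gradient ascent of $\frac1{2\beta}\sum_{i,j}w_iw_je^{\beta(\ip{x_i}{x_j}-1)}$ in the metric weighted by the $w_i$. For $d\ge3$ and positive weights, it converges to a configuration $x_1=x_2=\cdots$ from almost every initial condition \cite[Theorem~13]{MTG}, \cite[Theorem~1 and Remark~8]{CRMB}.

Choose locations in our open set from which all $m$ systems converge in this way. Small independent rotations of the $m$ configurations remain in the open set and rotate the $m$ limits. These limits fill an open subset of $D$.
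\end{proof}

\subsection{The tail pushes past every boundary}

\begin{lemma}\label{lem:onto}
If $\beta\ge\frac12\log d$ and $\nu\in\mathcal G_m$, then each coordinate projection $D_a$ of $D$ equals $\Sph$.
\end{lemma}

\begin{proof}
Suppose not. Then $D_a$ generates a closed convex cone with interior that is not all of $\R^d$. So there are $u\in D_a$ and a unit vector $e\perp u$ with $\ip e\cdot\le0$ on $D_a$. By convexity there are points $u'\in D_a$ arbitrarily close to $u$ with $\ip e{u'}<0$.

We use polar coordinates $y=-w\cos\varphi+\omega\sin\varphi$ about the antipode of $w=u$ or $w=u'$, where $\omega\perp w$ is a unit vector. The flow of $X_w$ fixes $\omega$, and
\[
\dot\varphi=q(\varphi):=e^{-\beta(1+\cos\varphi)}\sin\varphi,\qquad X_y(w)=q(\varphi)\,\omega.
\]

\medskip\noindent\textbf{Step 1: Orienting the tail.}
We compute
\begin{align*}
\diver X_w&=e^{-\beta(1+\cos\varphi)}\bigl((d-1)\cos\varphi+\beta\sin^2\varphi\bigr)\\
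&=\kappa\Bigl(d-1+\tfrac12\bigl(\beta(d+1)-(d-1)\bigr)\varphi^2+O(\varphi^4)\Bigr).
\end{align*}
Now $\beta\ge\frac12\log d=\operatorname{artanh}\frac{d-1}{d+1}>\frac{d-1}{d+1}$. So the divergence has positive $\varphi$-derivative for small $\varphi>0$. Choose $u'$ so close to $u$ that this holds for $w=u'$ along the whole arc from $-u'$ to $-u$, except at $-u'$ itself.

Let $\rho_T$ be the density of $(e^{TX_{u'}})_\#\nu^a$. Take the logarithm in \eqref{eq:density} and differentiate at $-u$. The term from the initial density tends to zero as $T\to\infty$, since the backward flow contracts. The integral term points along the arc towards $-u'$, that is, in the direction $-P_u^\perp u'$. Its norm is positive and increases with $T$. Since $\ip e{-P_u^\perp u'}=-\ip e{u'}>0$, we can fix $T$ with
\begin{equation}\label{eq:outward}
\ip e{\nabla\rho_T(-u)}>0.
\end{equation}

\medskip\noindent\textbf{Step 2: The tail dominates the lag.}
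Now take $w=u$, and let $\mu_t=(e^{tX_u})_\#(\rho_T\sigma)$. Let $\varphi_t$ be the solution of $\dot\varphi=q(\varphi)$ that starts at $\varphi$. Let $A(\varphi)$ be the average of $\omega\rho_T$ over $\omega$. Then
\[
X_{\mu_t}(u)=c_d\int_0^\pi q(\varphi_t)A(\varphi)\sin^{d-2}\varphi\dd\varphi,
\]
where $c_d>0$, and $A(\varphi)=\frac{\varphi}{d-1}\bigl(\nabla\rho_T(-u)+o(1)\bigr)$ as $\varphi\to0$. Put
\[
\mathcal I(t)=\int_0^\pi q(\varphi_t)\,\varphi\sin^{d-2}\varphi\dd\varphi.
\]
We have $q(\varphi)=\kappa\varphi+O(\varphi^3)$ at $0$ and $q(\varphi)=(\pi-\varphi)+O((\pi-\varphi)^3)$ at $\pi$. For each fixed $\varphi_*>0$, the range $\varphi\ge\varphi_*$ therefore contributes $O(e^{-t})$ to both integrals.

A trajectory starting from $\varphi<\pi/2$ reaches $\pi/2$ at time $\kappa^{-1}\log(1/\varphi)+O(1)$. Hence $\liminf_te^tq(\varphi_t)\ge c\varphi^{-1/\kappa}$. Since $d\kappa\le1$, Fatou's lemma gives
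\[
\liminf_{t\to\infty}e^t\,\mathcal I(t)\ge c\int_0^{\pi/2}\varphi^{d-1-1/\kappa}\dd\varphi=\infty.
\]
Letting $t\to\infty$ and then $\varphi_*\to0$, we conclude that
\begin{equation}\label{eq:pull}
X_{\mu_t}(u)=\frac{c_d}{d-1}\,\mathcal I(t)\bigl(\nabla\rho_T(-u)+o(1)\bigr).
\end{equation}

\medskip\noindent\textbf{Step 3: A new reachable point.}
Lift $u$ and $u'$ to tuples in $D$, and perform the two flows on all $m$ inputs. The result lies in $\mR$, and each of its components tends to a Dirac mass as $t\to\infty$. For large $t$, Lemma~\ref{lem:near}(d) applies to the field of every component. Transporting $\nu$ by these fields for a long time shows that the tuple of their sinks lies in $D$.

The $a$th sink $v$ satisfies $v-u=X_{\mu_t}(u)+o(\|X_{\mu_t}(u)\|)$. By \eqref{eq:outward} and \eqref{eq:pull}, $\ip ev>0$ for large $t$. This contradicts $v\in D_a$.
\end{proof}

\subsection{Separating the inputs}

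Lemma~\ref{lem:onto} settles the case $m=1$. For $m\ge2$, single out one coordinate and write points of $(\Sph)^m$ as $(z,y)$ with $y\in\Sph$. Each fiber $D^z=\{y:(z,y)\in D\}$ is closed, and closed under midpoints. We make two observations.

\smallskip
\emph{(i) If $\pm y\in D^z$, then $D^z=\Sph$.} Given a unit vector $e\perp y$, Lemma~\ref{lem:onto} provides a point $(z',e)\in D$. Move $(z,y)$ along the field of $(z',e)$ for a time $t$, take the midpoint with $(z,-y)$, and let $t\downarrow0$. The limit is $(z,e)$. The convex cone generated by $D^z$ thus contains $\pm y$ and $y^\perp$, so it is $\R^d$.

\smallskip
\emph{(ii) If $y$ is interior to $D^z$ and $(z',-y)\in D$, then $D^{\midp(z,z')}=\Sph$.} The midpoints of $-y$ with points near $y$ accumulate at every unit vector orthogonal to $y$. Now apply (i).

\smallskip
By Lemma~\ref{lem:interior}, some $y$ is interior to $D^z$ for an open set of $z$. Choose $(z',-y)\in D$. The map $\midp(\cdot,z')$ is open wherever no component is antipodal to that of $z'$. By (ii), the fibers over some nonempty open set are therefore full.

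Let $(z'',y'')\in D$ be arbitrary. Choose $z_0$ in that open set with no component antipodal to that of $z''$, and put $z_{k+1}=\midp(z_k,z'')$. By (ii), every fiber $D^{z_k}$ is full. Since $z_k\to z''$, so is $D^{z''}$. Thus any one coordinate of any point of $D$ can be changed freely, and $D=(\Sph)^m$. \qed

\section{Proof of Theorem~\ref{thm:loop}}

\subsection{A stable finite configuration}

\begin{lemma}\label{lem:frame}
For every $\delta>0$, there are $N$, a matrix $(W_{ij})$ with positive entries, and an equilibrium $x^*\in(\Sph)^N$ of
\begin{equation}\label{eq:finite}
\dot x_i=\sum_jW_{ij}X_{x_j}(x_i)
\end{equation}
with the following properties.
\begin{enumerate}
\item[(a)] The points $x_i^*$ span $\R^d$ and are $\delta$-dense in $\Sph$.
\item[(b)] Transversally to the orbit $O(d)x^*$, all eigenvalues of the linearization have negative real part.
\item[(c)] For each $i$, the field $\sum_jW_{ij}X_{x_j^*}/\sum_jW_{ij}$ is within $\delta$ of $X_{x_i^*}$ in $C^3$.
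\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: Circuits.}
Fix a small $c_0>0$. For $0<c\le c_0$, let $\mathsf g_c(w,w')$ be the sink of $X_w+cX_{w'}$. This \emph{gate} is smooth and $O(d)$-equivariant, and $\mathsf g_c(w,w')=w+cX_{w'}(w)+O(c^2)$. A \emph{circuit} is a finite composition of gates.

By Euler approximation, the flow of a nonnegative combination of fields $X_w$ is a $C^1$ limit of circuits, jointly in the starting point and the points $w$. The coupled flow used in Appendix~\ref{app:univ} shows that $\midp$ is such a limit near any pair of distinct nonantipodal points.

The inputs of our circuits are tokens $z_{\pm1},\dots,z_{\pm d}$ near $z^*_{\pm k}=\pm e_k$, where $(e_k)$ is the standard basis. Taking midpoints shows that the values of circuits at $z^*$ are dense in $\Sph$. Put $L_v(x)=P_x^\perp v$. By symmetry,
\[
\int\bigl(\|v\|+\ip vy\bigr)X_y\dd\sigma(y)=\gamma L_v\qquad\text{with }\gamma>0.
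\]
Moreover, $L_{-v}=-L_v$, and the brackets $[L_v,L_{v'}](x)=\ip vx v'-\ip{v'}xv$ span the infinitesimal rotations. So for every $O\in SO(d)$ there is a circuit $\iota_O(z,y)$ such that $\iota_O(z^*,\cdot)$ is as close to $O$ in $C^1$ as we wish.

\medskip\noindent\textbf{Step 2: A stable field for $z$.}
Consider
\[
\dot z_k=\sum_{1\le l\le d,\ l\ne|k|}X_{w_{kl}}(z_k),\qquad w_{kl}=\midp\bigl(\midp(z_l,z_k),\midp(z_{-l},z_k)\bigr).
\]
This field vanishes at $z^*$ and preserves the manifold $\{z_{-k}=-z_k\text{ for all }k\}$. On that manifold, if $z_k$ makes an angle $\theta$ with $z_l$, then $w_{kl}$ lies in their plane at the angle $\theta/2+\pi/4$ from $z_l$. Hence $\frac{\mathrm d}{\mathrm d\tau}\ip{z_k}{z_l}=-\ip{z_k}{z_l}$ to first order. Within this manifold, $z^*$ is thus linearly stable modulo rotations.

For a tangent vector $v$ at $z^*$, the remaining coordinates are $E_k=v_k+v_{-k}\in e_k^\perp$, for $k>0$. Adding $-KE_k$ to $\dot v_k$ changes nothing on $\{E=0\}$ and shifts the remaining eigenvalues by $-K$. Fix $K$ so large that they all have negative real part. We now produce this term using attraction only.

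Let $H_k$ be the group of diagonal sign matrices with determinant $1$ that fix $e_k$. Since $d\ge3$, we have $\sum_{O\in H_k\setminus\{\mathrm{Id}\}}O=-\mathrm{Id}$ on $e_k^\perp$. The map $y_k(z)=e^{tX_{z_{-k}}}z_k$ has the value $e_k$ and the derivative $e^{\kappa t}E_k-v_{-k}$ at $z^*$. Add to $\dot z_k$ the term
\[
Ke^{-\kappa t}\sum_{O\in H_k\setminus\{\mathrm{Id}\}}X_{\iota_O(z,y_k(z))}(z_k).
\]
Choose the $\iota_O$ accurately, and then take $t$ large. The value of this term at $z^*$ is then arbitrarily small, and its derivative is arbitrarily close to $-KE_k$.

Next replace $y_k$ and $w_{kl}$ by circuits that are close to them in $C^1$ near $z^*$. Cancel the small remaining value at $z^*$ by adding small nonnegative multiples of the fields $X_{z_{\pm l}}(z_k)$, which positively span the tangent space. We obtain an equivariant field $Y$ with $Y(z^*)=0$. Each $Y_k$ is a nonnegative combination of terms $X_{w(z)}(z_k)$ with $w$ a circuit. By equivariance and continuity of eigenvalues, $z^*$ is linearly stable for $Y$ modulo rotations.

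\medskip\noindent\textbf{Step 3: The matrix.}
Include further circuits whose values at $z^*$ are $\delta$-dense. Introduce one token for each gate, attending to the two inputs of that gate with weights $1$ and $c$. Let $z_k$ attend to itself with weight $1$, which exerts no force. Let it also attend to the circuit outputs, with $\eta$ times their coefficients in $Y_k$. The values of all circuits at $z^*$ form an equilibrium $x^*$ for every $\eta$.

At $\eta=0$, the Jacobian in the gate variables is block triangular with negative definite diagonal blocks. The remaining eigenvalue $0$ is semisimple, and its eigenspace is tangent to the graph of the circuits over $z$. By first-order perturbation theory \cite[Chapter~II]{Kato}, the small eigenvalues are $\eta(\lambda+o(1))$, where $\lambda$ ranges over the eigenvalues of $DY(z^*)$. The rotational eigenvalues remain exactly zero. So (b) holds for small $\eta$, and (c) holds when $c_0$ and $\eta$ are small.

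Finally, since the points $\pm e_k$ are present, there are numbers $\ell_j>0$ with $\sum_j\ell_jx_j^*=0$. Add $\eta'\ell_je^{\beta(1-\ip{x_i^*}{x_j^*})}$ to $W_{ij}$. This makes all entries positive and preserves the equilibrium. For small $\eta'>0$ it also preserves (b) and (c).
\end{proof}

\subsection{Stability in the mean-field equation}

Apply Lemma~\ref{lem:frame} with a parameter smaller than $\varepsilon/2$ and smaller than half the constant $\delta$ of Lemma~\ref{lem:near}. Partition $I$ into sets $I_1,\dots,I_N$ of positive measure so that the function $G'$, equal to $x_i^*$ on $I_i$, satisfies $\|G'-G\|_{L^1}<\varepsilon$. The looped kernel is $b=W_{ij}/|I_j|$ on $I_i\times I_j$.

Let $\varepsilon'>0$. By Theorem~\ref{thm:univ}, finitely many initial blocks bring each average $\bar\mu^i=|I_i|^{-1}\int_{I_i}\mu^s\dd s$ within $\varepsilon'$ of $\delta_{x_i^*}$ in $W_1$. The same holds for nearby inputs. At that depth the laws $\mu^s$ have uniformly bounded densities. Restart the clock and switch to the looped kernel.

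Let $x_i(\tau)$ be the characteristic of $I_i$ that starts from $x_i^*$. Put
\[
w(\tau)=\max_iW_1(\bar\mu_\tau^i,\delta_{x_i(\tau)}),\qquad \Delta(\tau)=\operatorname{dist}\bigl(x(\tau),O(d)x^*\bigr).
\]
Then $x$ solves \eqref{eq:finite} with an error $O(w)$, and $\|\dot x\|\le C(\Delta+w)$. Suppose that $\Delta+w$ stays below a small constant that depends only on the network.

For each $i$, pass to a frame that rotates with angular speed $\|\dot x_i\|$ and keeps $x_i(\tau)$ at $x_i^*$. By (c), Lemma~\ref{lem:near} applies in this frame. Markov's inequality and contraction in $B(x_i^*,R)$ give $w\le C\sqrt{\varepsilon'}$. Lemma~\ref{lem:near}(c) gives $w\le C'e^{-c\tau}$, where $C'$ may depend on the densities. Property (b), used in coordinates on the quotient by $O(d)$, gives
\[
\Delta(\tau)\le C\int_0^\tau e^{-c(\tau-v)}w(v)\dd v.
\]
Hence $\Delta+w\le C\sqrt{\varepsilon'}$. For small $\varepsilon'$, the assumed bound therefore never fails.

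It follows that $\Delta$, $w$ and $\dot x$ decay exponentially. Thus $x(\tau)\to Ox^*$ exponentially for some $O\in O(d)$. Applying Lemma~\ref{lem:near}(c) to each $\mu^s$ completes the proof. \qed

\end{document}
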